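\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{repeattheorem}{Restated Theorem}
\newenvironment{proof}[1][Proof]{\par\noindent\textit{#1.} }{\hfill$\square$\par\medskip}

\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\Np{\mathbb{N}^+}
\def\tb{\bar{\theta}}
\def\st{\tilde{\sigma}}
\def\GP{\text{GP}}
\def\CRNKG{\text{KG}^{\text{CRN}}}

\begin{document}

\title{A Short Convergence Proof for Bayesian Optimization\\ with Common Random Numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A stochastic simulator can be run repeatedly on the same seed, and an optimization algorithm may profit from deciding when to do so. The Knowledge Gradient for Common Random Numbers of Pearce, Poloczek and Branke makes this decision automatically. Their main theorem bounds its limiting loss on a finite discretization by a multiple of the mesh size. We give a short proof of this theorem. A rule that chooses among three solutions yields an inequality that is linear in the acquisition value and in the posterior variance of a difference of target values. Taking its expectation shows that all such differences are learnt. The proof needs no limiting posterior distribution, no continuity of the acquisition function and no count of how often a solution is sampled. It also gives a bound for finite budgets.
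\end{abstract}

\section{Introduction}
We study the problem of finding
\begin{equation}
\argmax_{x\in X}\ \tb(x),\qquad \tb(x)=\text{the average of $\theta(x,s)$ over seeds $s$},
\end{equation}
where $\theta(x,s)$ is the output of a costly simulator for solution $x$ and random number seed $s$. Runs that share a seed use common random numbers (CRN), and their errors are correlated. Pearce, Poloczek and Branke \cite{ppb} introduced an algorithm, $\CRNKG$, that selects both the solution and the seed of each run. Their Theorem~1 concerns its behaviour on a finite set $A\subset X$ that comes within distance $d$ of every point of $X$: with probability $p$, the limiting loss is below $K_pd$.

The substance of that theorem is that the algorithm eventually finds the best point of $A$. We prove this by examining one option that is always open to it. Given two solutions $a$ and $b$, run $a$ on a new seed and then
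\begin{itemize}
\item[] {\bf if the output is unusually high,} recommend $a$;
\item[] {\bf if the output is unusually low,} recommend $b$;
\item[] {\bf otherwise,} keep the current recommendation.
\end{itemize}
The expected gain of this rule takes one line to compute, and $\CRNKG$ gains at least as much. Since the gains of $\CRNKG$ have a finite sum, the error in estimating $\tb(a)-\tb(b)$ is forced to vanish.

Section~\ref{sec:lit} reviews earlier work. Sections~\ref{sec:prob} and~\ref{sec:model} fix the problem and the model, and Section~\ref{sec:kg} states the algorithm and the theorem. Section~\ref{sec:compare} compares our argument with earlier ones, and Section~\ref{sec:concl} concludes. The proofs are in Appendix~\ref{app}.

\section{Literature Review}\label{sec:lit}
Frazier, Powell and Dayanik \cite{fpd} developed the Knowledge Gradient for finitely many alternatives with a correlated normal prior, and proved its consistency under independent noise. Poloczek, Wang and Frazier \cite{pwf} treated several information sources and combined consistency on a finite set with a Lipschitz bound on the discretization error. Xie, Frazier and Chick \cite{xfc} brought CRN into the method by sampling pairs, and \cite{ppb} allowed any past seed to be revisited.

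The work closest to ours in technique is that of Bect, Bachoc and Ginsbourger \cite{bbg}. They observe that the residual uncertainty is a supermartingale, so that the expected gains tend to zero. They deduce consistency on compact domains, under independent noise, by passing to the limiting posterior. Buckingham, Rojas Gonzalez and Branke \cite{brb} adapt that approach to several objectives. Goldberger and Rudi \cite{gr} remark that Gaussian outputs, being unbounded, can always overturn the current ranking, whereas binary outputs cannot. Our key inequality quantifies this familiar effect.

For finite budgets and independent noise, Wang and Powell \cite{wp} analyze the Knowledge Gradient under submodularity assumptions, and Li and Gao \cite{lg} analyze it for independent alternatives.

\section{Problem Definition}\label{sec:prob}
Let the solution space $X\subset\R^m$ be compact, let $A\subset X$ be finite and nonempty, and put
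$$d=\max_{x'\in X}\min_{x\in A}\|x-x'\|,\qquad x^{OPT}\in\argmax_{x\in X}\tb(x).$$
We call $\theta:X\times\Np\to\R$ the \emph{objective} and $\tb$ the \emph{target}. Evaluation $n$ returns $y^n=\theta(x^n,s^n)$. The first $n_{init}$ inputs form an arbitrary design independent of $\theta$, and each later input is a measurable function of the preceding data. We write $D^n$ for the first $n$ inputs and outputs, $S^n$ for the seeds among them, and $\E_n$, $\Var_n$, $\Cov_n$ for moments conditional on $D^n$.

\section{The Surrogate Model}\label{sec:model}
\subsection{The Generative Model}
As in the theorem of \cite{ppb}, the kernels are known and the objective is drawn from the prior
$$\theta(x,s)=\tb(x)+\epsilon_s(x),\qquad \tb\sim\GP(\bar\mu,k_{\tb}),\qquad \epsilon_1,\epsilon_2,\ldots\sim\GP(0,k_\epsilon),$$
where the processes are independent and $\bar\mu$ is a constant. We allow any kernel $k_\epsilon$, including singular ones. Two finite constants appear in the analysis: $B=\E[\max_{x\in A}\tb(x)]-\bar\mu$, and any $C>0$ such that $k_{\tb}(x,x)+k_\epsilon(x,x)\le C^2$ on $A$.

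The kernel $k_{\tb}$ is Mat\'ern with smoothness $\nu\in(0,\infty]$, where $\nu=\infty$ denotes the squared exponential. We use this only through the standard regularity of sample paths \cite[Sections 3.2 and 3.4]{dpdh}. The process has a version on $\R^m$ that is continuously differentiable if $\nu>1$, and locally H\"older of every order less than $\nu$ if $\nu\le1$. Take this version. Let $\gamma=1$ if $\nu>1$, and fix $\gamma\in(0,\nu)$ otherwise. Since $X$ lies in a closed ball, there is an almost surely finite random variable $L$ with
\begin{equation}\label{eq:lip}
|\tb(x)-\tb(x')|\le L\|x-x'\|^\gamma\qquad\text{for all }x,x'\in X.
\end{equation}

\subsection{Inferring the Target}
Each input is determined by the earlier data. By induction on $n$, the posterior is therefore Gaussian and is given by the same formulas as for a fixed design. Let $\mu^n(x)=\E_n[\tb(x)]$, which is written $\mu^n(x,0)$ in \cite{ppb}. By Gaussian conditioning, an evaluation at $(x,s)$ changes $\mu^n(x')$ into
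\begin{equation}\label{eq:update}
\mu^n(x')+\st^n(x';x,s)Z,\qquad
\st^n(x';x,s)=\frac{\Cov_n(\tb(x'),\theta(x,s))}{\sqrt{\Var_n\theta(x,s)}},
\end{equation}
where $Z$ is standard normal given $D^n$, and $0/0$ is read as $0$.

If $s\notin S^n$, then $\epsilon_s$ has zero prior covariance with the target and with all observed outputs, so its posterior covariance with the target is zero too. Also, Gaussian conditioning never increases a variance. Hence, for $x,x'\in A$ and $s\notin S^n$,
\begin{equation}\label{eq:fresh}
\Cov_n(\tb(x'),\theta(x,s))=\Cov_n(\tb(x'),\tb(x)),\qquad \Var_n\theta(x,s)\le C^2.
\end{equation}

\section{Knowledge Gradient for Common Random Numbers}\label{sec:kg}
\subsection{Acquisition Function}
Applied to $A$, the algorithm recommends a point $x_r^n\in A$ that attains $M_n=\max_{x\in A}\mu^n(x)$. For $n\ge n_{init}$, its next input is a maximizer over $A\times\Np$ of
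\begin{equation}\label{eq:kg}
\CRNKG_n(x,s)=\E_n\Big[\max_{x'\in A}\big\{\mu^n(x')+\st^n(x';x,s)Z\big\}\Big]-\max_{x'\in A}\mu^n(x').
\end{equation}
A maximizer exists because all unused seeds give the same value. Ties may be broken by any measurable rule. Denote the maximum value by $G_n$. Taking $x'=x_r^n$ in \eqref{eq:kg} shows that $G_n\ge0$, and the choice of the next input means that
\begin{equation}\label{eq:gain}
G_n=\E_n[M_{n+1}]-M_n\qquad(n\ge n_{init}).
\end{equation}

\subsection{Algorithm Properties}
Part (b) below is Theorem~1 of \cite{ppb}, and part (a) is the consistency statement behind it.

\begin{theorem}\label{thm}
(a) Almost surely, $\tb(x_r^N)=\max_{x\in A}\tb(x)$ for all sufficiently large $N$.

(b) If $d>0$, then to every $p\in[0,1)$ corresponds a constant $K_p$ with
$$\P\Big[\lim_{N\to\infty}\tb(x_r^N)>\tb(x^{OPT})-K_pd\Big]\ge p.$$
For $\nu>1$, this constant depends only on $p$, $X$ and $k_{\tb}$.
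\end{theorem}

If $d=0$, then $A=X$ and the strict inequality is impossible. In that case (a) gives equality almost surely, which is the consistency asserted in \cite{ppb}. The proof in \cite{ppb} assumes a four times differentiable kernel, that is, $\nu>2$. Theorem~\ref{thm} covers every $\nu$, with a constant that may depend on $d$ when $\nu\le1$.

The same argument bounds the expected opportunity cost on $A$ for a finite budget.

\begin{corollary}\label{cor}
Let $T=N-n_{init}\ge2$ and $v_T=2BC\big(\sqrt{2\pi/T}+2/\sqrt{\log T}\big)$. Then
$$\E\Big[\max_{x\in A}\tb(x)-\tb(x_r^N)\Big]\le\sqrt{|A|\,v_T}.$$
\end{corollary}
Both results are proved in Appendix~\ref{app}.

\section{Comparison with Previous Work}\label{sec:compare}
The proof in the arXiv version of \cite{ppb} passes through six lemmas. It establishes limits of the posterior moments, argues that some solution is run on infinitely many seeds, and shows that the acquisition value of that solution vanishes in the limit. It then describes the posteriors for which every acquisition value is zero.

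The method of \cite{bbg} avoids counting samples. Even when specialized to a finite set, however, it takes three steps to get from vanishing gains to vanishing uncertainty. One constructs the limiting posterior, justifies passing the gain to that limit, where the denominator in \eqref{eq:update} may be zero, and characterizes the posteriors with zero gain.

Lemma~\ref{lem} below replaces all three steps with one Gaussian integral. Its inequality is linear in the random quantities, so we may take expectations at each finite $n$ and then work with sequences of real numbers. Old seeds, repeated inputs and singular covariance matrices need no separate treatment.

Our contribution is this inequality and its use. The summability of the gains is taken from \cite{bbg}. That one should aim to learn the target only up to an additive constant is recognized in both \cite{bbg} and \cite{ppb}. The step from part (a) to part (b) is the Lipschitz argument of \cite{pwf,ppb}.

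\section{Conclusion}\label{sec:concl}
We derived the convergence theorem for $\CRNKG$ by comparing the algorithm with a three-way choice made after one run on a new seed. Like the original theorem, our result concerns a fixed discretization and known hyperparameters. The rate in Corollary~\ref{cor} is slow and we do not claim that it is sharp. Sharper rates and estimated hyperparameters are left for future work.

\begin{thebibliography}{99}
\bibitem{bbg} J.~Bect, F.~Bachoc and D.~Ginsbourger. A supermartingale approach to Gaussian process based sequential design of experiments. \emph{Bernoulli}, 25(4A), 2019. arXiv:1608.01118.
\bibitem{brb} J.~M.~Buckingham, S.~Rojas Gonzalez and J.~Branke. Knowledge gradient for multi-objective Bayesian optimization with decoupled evaluations. arXiv:2302.01310.
\bibitem{dpdh} N.~Da Costa, M.~Pf\"ortner, L.~Da Costa and P.~Hennig. Sample path regularity of Gaussian processes from the covariance kernel. arXiv:2312.14886.
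\bibitem{fpd} P.~Frazier, W.~Powell and S.~Dayanik. The knowledge-gradient policy for correlated normal beliefs. \emph{INFORMS Journal on Computing}, 21(4):599--613, 2009.
\bibitem{gr} M.~Goldberger and N.~Rudi. Selecting the best few with human evaluators: adaptively combining ratings and pairwise comparisons. arXiv:2610.26380.
\bibitem{lg} Y.~Li and S.~Gao. On the finite-time performance of the knowledge gradient algorithm. arXiv:2206.06847.
\bibitem{ppb} M.~Pearce, M.~Poloczek and J.~Branke. Bayesian optimization allowing for common random numbers. arXiv:1910.09259, 2019. Journal version: \emph{Operations Research}, 70(6):3457--3472, 2022.
\bibitem{pwf} M.~Poloczek, J.~Wang and P.~I.~Frazier. Multi-information source optimization. In \emph{Advances in Neural Information Processing Systems 30}, 2017.
\bibitem{wp} Y.~Wang and W.~Powell. Finite-time analysis for the knowledge-gradient policy. arXiv:1606.04624.
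\bibitem{williams} D.~Williams. \emph{Probability with Martingales}. Cambridge University Press, 1991.
\bibitem{xfc} J.~Xie, P.~I.~Frazier and S.~E.~Chick. Bayesian optimization via simulation with pairwise sampling and correlated prior beliefs. \emph{Operations Research}, 64(2):542--559, 2016.
\end{thebibliography}

\appendix
\section{Proofs of Statements}\label{app}
\subsection{Proof of Theorem \ref{thm}}

\begin{repeattheorem}
(a) Almost surely, $x_r^N$ maximizes $\tb$ over $A$ for all large $N$.
(b) For $d>0$ and $p\in[0,1)$, some constant $K_p$ satisfies $\P[\lim_N\tb(x_r^N)>\tb(x^{OPT})-K_pd]\ge p$. For $\nu>1$ it depends only on $p$, $X$ and $k_{\tb}$.
\end{repeattheorem}

We use L\'evy's upward theorem \cite[Section 14.2]{williams}: for an integrable random variable $W$, the sequence $\E_n[W]$ converges almost surely and in $L^1$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function. For $t>0$,
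\begin{equation}\label{eq:tail}
\phi(t)=\E[Z\mathbf 1_{Z>t}]\ge t\,\Phi(-t).
\end{equation}
Our one lemma evaluates the rule described in the introduction.

\begin{lemma}\label{lem}
Let $a,b\in A$ and $\Delta=\tb(a)-\tb(b)$. For every $n$ and every $t>0$,
$$G_n\ \ge\ \frac{\phi(t)}{2C}\Var_n\Delta\ -\ \Phi(-t)\big(2M_n-\mu^n(a)-\mu^n(b)\big).$$
\end{lemma}
\begin{proof}
We have $\Var_n\Delta=\Cov_n(\Delta,\tb(a))+\Cov_n(-\Delta,\tb(b))$. Exchanging $a$ and $b$ swaps these two terms and leaves the claim unchanged, so we may assume that $\Cov_n(\Delta,\tb(a))\ge\frac12\Var_n\Delta$. Take $s\notin S^n$ and abbreviate $\st(\cdot)=\st^n(\cdot\,;a,s)$. By \eqref{eq:update} and \eqref{eq:fresh},
$$\st(a)-\st(b)=\frac{\Cov_n(\Delta,\tb(a))}{\sqrt{\Var_n\theta(a,s)}}\ge\frac{\Var_n\Delta}{2C}.$$
(If $\Var_n\theta(a,s)=0$, the covariance is zero, and so are both sides.) Bound the first maximum in \eqref{eq:kg} from below by choosing $x'=a$ when $Z>t$, $x'=b$ when $Z<-t$, and $x'=x_r^n$ when $|Z|\le t$. The integrals of $Z$ over these three events are $\phi(t)$, $-\phi(t)$ and $0$. Therefore
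$$G_n\ge\CRNKG_n(a,s)\ge\phi(t)\big(\st(a)-\st(b)\big)+\Phi(-t)\big(\mu^n(a)+\mu^n(b)-2M_n\big).$$
The two displays give the claim.
\end{proof}

It remains to take expectations.

\medskip
\begin{proof}[Proof of Theorem~\ref{thm}]
(a) Fix $a,b\in A$ and let $\Delta=\tb(a)-\tb(b)$. Since $\mu^n(a)\le M_n\le\E_n[\max_A\tb]$, we have $\bar\mu\le\E M_n\le\bar\mu+B$. By \eqref{eq:gain} the nonnegative numbers $\E G_n$ telescope, so
\begin{equation}\label{eq:sum}
\sum_{n\ge n_{init}}\E G_n\le B,\qquad\text{and in particular}\quad \E G_n\to0.
\end{equation}
Take expectations in Lemma~\ref{lem}. As $\E[2M_n-\mu^n(a)-\mu^n(b)]\le2B$, inequality \eqref{eq:tail} gives
\begin{equation}\label{eq:mse}
\E\big[(\Delta-\E_n\Delta)^2\big]=\E[\Var_n\Delta]\le\frac{2C}{\phi(t)}\,\E G_n+\frac{4BC}{t}.
\end{equation}
Letting $n\to\infty$ and then $t\to\infty$ shows that $\E_n\Delta\to\Delta$ in mean square. By L\'evy's theorem this sequence also converges almost surely, necessarily to the same limit. Thus, almost surely,
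$$\mu^n(a)-\mu^n(b)\to\tb(a)-\tb(b)\qquad\text{for each of the finitely many pairs }a,b\in A.$$
For all large $n$, then, $\tb(a)>\tb(b)$ implies $\mu^n(a)>\mu^n(b)$, and only maximizers of $\tb$ over $A$ can be recommended.

(b) Some point of $A$ lies within distance $d$ of $x^{OPT}$. By (a) and \eqref{eq:lip}, almost surely
$$\lim_{N\to\infty}\tb(x_r^N)=\max_A\tb\ge\tb(x^{OPT})-Ld^\gamma.$$
Choose a number $L_p$ with $\P[L<L_p]\ge p$ and set $K_p=L_pd^{\gamma-1}$. For $\nu>1$ we have $\gamma=1$, so $K_p=L_p$ depends only on $p$, $X$ and $k_{\tb}$.
\end{proof}

\subsection{Proof of Corollary \ref{cor}}
The finite budget bound comes from letting the threshold $t$ grow with the budget.

\medskip
\begin{proof}
The left side of \eqref{eq:mse} is nonincreasing in $n$. Average \eqref{eq:mse} over $n_{init}\le n<N$, apply \eqref{eq:sum}, and set $t=\sqrt{\log T}$. This gives $\E[(\Delta-\E_N\Delta)^2]\le v_T$ for every pair $a,b$. Now fix $b$ and let $e(a)=\tb(a)-\tb(b)-\mu^N(a)+\mu^N(b)$, so that $\E[e(a)^2]\le v_T$ and
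$$\max_A\tb\le M_N+\big(\tb(b)-\mu^N(b)\big)+\Big(\sum_{a\in A}e(a)^2\Big)^{1/2}.$$
The three terms on the right have expectations $\E[\tb(x_r^N)]$, zero, and at most $\sqrt{|A|v_T}$.
\end{proof}

\subsection{Sampling Outside the Discretization}
The implementation in \cite{ppb} lets $x$ range over $X$ and takes both maxima in \eqref{eq:kg} over $A\cup\{x\}$. Theorem~\ref{thm} also holds for this variant, provided that $A$ is fixed, recommendations come from $A$, and the chosen input has acquisition value at least $G_n$.

Lemma~\ref{lem} and \eqref{eq:mse} are unaffected, so only $\E G_n\to0$ needs checking. Let $F$ be a finite $\delta$-net of $X$, and let $w_\delta$ be the maximum of $|\tb(x)-\tb(x')|$ over $x,x'\in X$ with $\|x-x'\|\le\delta$. For such a pair, $|\mu^n(x)-\mu^n(x')|\le\E_n[w_\delta]$. Hence
$$\E G_n\le\E\sup_{x\in X}|\mu^{n+1}(x)-\mu^n(x)|\le\sum_{x\in F}\E|\mu^{n+1}(x)-\mu^n(x)|+2\,\E w_\delta.$$
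The sum tends to zero as $n\to\infty$ by L\'evy's theorem. A continuous Gaussian process on a compact set satisfies $\E\max_X|\tb|<\infty$ \cite[Section 2.2]{bbg}, so $\E w_\delta\to0$ as $\delta\to0$ by dominated convergence. Thus $\E G_n\to0$.

\end{document}
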